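# The Price of Cached Neighbors: Incremental Feedback Motion Planning for Robots with Transversal Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the computation-saving neighbor query of the iPolicy planner affects a class of robots that cannot stop. We consider control-affine systems whose drift and input fields are linearly independent, with regularly decaying resolutions. Almost surely, on bounded horizons and up to a small displacement of obstacles and goal, the computed values eventually lie between the minimal traveling times of two weaker robots. Their control sets are floating bodies of the true one, at levels within a constant factor of each other. For one input, the upper bound needs an explicit sampling condition. For the Dubins car with a ball goal and the standard tuning, the error after $k$ samples is $\Theta(1/\log k)$ at almost every feasible state outside the goal whose optimal paths stay clear of the boundary of the free region. With exact neighbors it is $O((\log k/k)^{1/9})$. A sufficiently coarse spatial resolution restores the guarantee of exact neighbors, and our threshold for this is sharp up to logarithms for single-input systems.

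## I. Introduction

A feedback motion planner is given a robot, a cluttered environment and a goal, and must say how to reach the goal from every state. The iPolicy algorithm of Zhao, Jha, Wang and Zhu [1] does this by value iteration on a growing random graph. Two samples are joined when one time step leads from the first to within a small perturbation radius of the second. Both resolutions shrink as samples are added.

Recomputing all neighbors in every iteration is expensive, so [1, Algorithm 4] caches them. An edge can be created only when its later endpoint is drawn, and afterwards it can only be deleted. If the robot can stop, its one-hop regions are nested and nothing is lost [1, Lemma VII.1]. The same cache is then used for the Dubins car, which cannot stop, in the expectation that it does no harm.

For such a robot the one-hop region slides toward the current state as the time step shrinks. The cache drops the samples that the region leaves and misses the old samples that it reaches. This raises the question: *which planning problem does the cached planner solve?*

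**Contributions.** We answer this for control-affine systems with transversal drift and regularly decaying resolutions. The cached planner plans for a robot with weaker actuators. Its control set is obtained by removing every cap of relative volume about $1/D_k$, where $D_k$ is an explicit effective degree. For the Dubins car with the standard tuning, the turning radius grows from $1$ to $1+\Theta(1/\log k)$. At the states described in the abstract, the number of samples needed for accuracy $\delta$ therefore changes from polynomial to exponential in $1/\delta$. We derive corresponding rates for several inputs, and a choice of resolutions that removes the loss.

**Organization.** Section II reviews related work and Section III fixes notation. Section IV states the problem, and Section V the algorithm and main results. The theorems are proved in Section VI and their corollaries in Section VII. Section VIII concludes.

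## II. Related Work

The discretization behind iPolicy is the set-valued scheme of Cardaliaguet, Quincampoix and Saint-Pierre [2]. Related incremental methods address multi-robot planning [3], differential games [4] and stochastic control [5]. Error estimates for minimum time problems on grids are given in [6]. These analyses, like the convergence theorem of [1], use transitions computed for the current resolution. We know of no guarantee for the cache when the robot cannot stop.

The order of the samples is known to matter in other settings. RRT$^{\mathrm X}$ [7] prunes stored neighbor lists, but its neighborhoods are nested balls. Solovey et al. [8] enlarge the connection radius in the analysis of RRT* to obtain paths with increasing sample indices. Increasing paths in geometric graphs are studied in [9]. Our paths need not be increasing. Instead, every edge must have a very recent endpoint.

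The closest work in technique is that of Díaz, Mitsche, Perarnau and Pérez-Giménez [10]. They compare hop distance with Euclidean distance in planar random geometric graphs, using path counting and greedy paths. We adapt both devices to nonlinear dynamics, arbitrary convex control sets and age-dependent edges. Bárány and Larman [11] discovered that random polytopes behave like floating bodies; see also [12]. Our tracking argument is the extremal aiming rule of Krasovskii and Subbotin [13].

## III. Notations and Notions

Let $\mathcal B$ be the closed Euclidean unit ball, $C_n$ its volume in $\mathbb R^n$, and $\mu$ the Lebesgue measure. Write $a\wedge b=\min\{a,b\}$. For $s\ge0$, the inflation and erosion of a set are
$$\mathcal A^{s}=\mathcal A+s\mathcal B,\qquad \mathcal A^{-s}=\{x: x+s\mathcal B\subseteq\mathcal A\}.$$

Let $\mathcal U\subset\mathbb R^r$ be a convex body, $p$ a unit vector and $v\in[0,1]$. Define $h_v(p)$, in the range of $\langle p,\cdot\rangle$ on $\mathcal U$, so that the *cap* $\{u\in\mathcal U:\langle p,u\rangle\ge h_v(p)\}$ has volume $v\mu(\mathcal U)$. Its *depth* is $w_v(p)=h_0(p)-h_v(p)$. The *floating body* at level $v$ is
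$$\mathcal U_v=\{u:\langle p,u\rangle\le h_v(p)\text{ for all unit }p\}.$$
For example, $[-1,1]_v=[-1+2v,1-2v]$. For any control set we put $\mathcal U_0=\mathcal U$.

The positive constants $c,C$ may change from line to line. They never depend on the iteration or on the samples.

## IV. Problem Formulation

Consider the robot $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathcal U$.

**Assumption IV.1.**

- **(A1)** The sets $\mathcal X_{\rm free}\subseteq\mathcal X$, $\mathcal X_{\rm goal}$ and $\mathcal U$ are compact and nonempty, and $\mu(\mathcal X_{\rm free})>0$.
- **(A2)** On $\mathbb R^n\times\mathcal U$, $f$ is continuous, bounded by $M>0$ and Lipschitz in $x$ with constant $l>0$. Each $f(x,\mathcal U)$ is convex.

**Assumption IV.2 (transversal drift).**

- **(A3)** $f(x,u)=f_0(x)+G(x)u$, where $\mathcal U\subset\mathbb R^r$ is a convex body, $r\ge1$, and $[f_0(x)\ \ G(x)]$ has rank $r+1$ on $\mathcal X$.

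The rank condition persists on a compact neighborhood $\mathcal X'$ of $\mathcal X$. There the first row $\lambda(x)$ of the pseudoinverse is bounded and satisfies
$$\lambda(x)f(x,u)=1\quad\text{for all }u.\tag{1}$$
In particular, the robot cannot stop. The Dubins car has state $(q,\theta)\in\mathbb R^2\times\mathbb R$, dynamics $f=(\cos\theta,\sin\theta,u)$ and $\mathcal U=[-1,1]$. It satisfies (A3) with $r=1$.

For real $s$, let $\mathbb T^s_v(x)$ be the minimal time to reach $\mathcal X^s_{\rm goal}$ from $x$ within $\mathcal X^s_{\rm free}$, using measurable controls in $\mathcal U_v$. The planner seeks $\mathbb T^*=\mathbb T_0^0$.

A state $x$ is *calm* if $\mathbb T^*(x)<\infty$ and $\mathbb T_0^s(x)=\mathbb T^*(x)+O(|s|)$ as $s\to0$. When $f_0$ and $G$ are $C^1$, a calm state is *regular* if every optimal trajectory from it has an arc in the interior of $\mathcal X_{\rm free}$ along which the linearized system is controllable. These two notions are used only to convert our bounds into rates.

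## V. The iPolicy Algorithm with Cached Neighbors

### A. Algorithm statement

The planner starts from a finite set $V_0$ with values $0$. Iteration $k$ adds an independent uniform sample of $\mathcal X_{\rm free}^{d_k}$, giving $V_k$. Let $b(y)$ be the iteration at which $y$ was added. A sample is *active* while it lies in $\mathcal X_{\rm free}^{d_k}$. The one-hop region is
$$R_k(y)=y+\epsilon_kf(y,\mathcal U)+\rho_k\mathcal B.$$

The *exact query* returns the set $F_k(y)$ of all active samples in $R_k(y)$. The *cached query* [1, Algorithm 4] returns instead
$$F_k(y)=\{z\text{ active}: z\in R_j(y)\text{ whenever }\max\{b(y),b(z)\}\le j\le k\}.\tag{2}$$

Let $\mathcal G_k=\mathcal X_{\rm goal}^{M\epsilon_k+d_k}$. A new sample receives the value $0$ if it lies in $\mathcal G_k$, and $+\infty$ otherwise. The Bellman operator $\mathcal T_k$ leaves values in $\mathcal G_k$ unchanged, and elsewhere
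$$(\mathcal T_k\mathbb T)(y)=\epsilon_k-d_k+\min_{z\in F_k(y)}\mathbb T(z),\qquad \min\emptyset=+\infty.$$

An active sample $y$ is updated on arrival and then every $P+1$ iterations. An update assigns it the value $(\mathcal T_k^{m_k}\mathbb T)(y)$, where $\mathbb T$ holds the stored values. The other samples keep their values. With $\mathbb T_k$ denoting the values after iteration $k$, the output is
$$\hat{\mathbb T}_k(x)=\min\{\mathbb T_k(y):y\in V_k,\ \|y-x\|\le d_k\}.$$
We omit the Kruzhkov transform of [1], which only relabels the values.

**Assumption V.1.**

- **(A4)** $\epsilon_k>d_k\ge B(\log k/k)^{1/n}$ with $B>(\mu(\mathcal X)/C_n)^{1/n}$. Both $\epsilon_k$ and $d_k/\epsilon_k$ decrease to $0$.
- **(A5)** Either $\rho_k=2d_k+l\epsilon_k(d_k+M\epsilon_k)$, or $\rho_k=2d_k$ and $\epsilon_k^2=o(d_k)$.
- **(A6)** For some $0<a_-\le a_+$ and all large $k$, $a_-/k\le\log(\epsilon_k/\epsilon_{k+1})\le a_+/k$. Also $\log(d_k/d_{k+1})=O(1/k)$.
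- **(A7)** There are $W$ and $\tau_0>0$ such that any $W$ consecutive late iterations contain a *deep run*, meaning $P+1$ consecutive iterations with $m_k(\epsilon_k-d_k)\ge\tau_0$.

Conditions (A4) and (A7) come from Assumptions V.1 and V.2 of [1], and (A5) lists the two radii used there. Condition (A6) is new and holds for power laws with logarithmic factors. Remark VII.2 shows that it cannot simply be dropped.

By the *standard tuning* we mean $d_k=B(\log k/k)^{1/n}$ and $\epsilon_k=(5d_k)^{2/3}$ for large $k$. These are the finest spatial resolution allowed in [1] and the time step reported in its Section VII-B.

### B. Performance guarantee

Define
$$\sigma_k=\frac{\rho_k}{\epsilon_k},\quad D_k=k\sigma_k\,\epsilon_k^{r}\rho_k^{n-r},\quad \omega_k=\sigma_k+\epsilon_k\log k,\quad \bar\omega_k=\sigma_k+\sqrt{\epsilon_k\log k}.$$
An exact one-hop region contains about $k\epsilon_k^r\rho_k^{n-r}$ samples, and $D_k$ is smaller by the factor $\sigma_k\to0$. Note that
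$$D_k=k\rho_k^n\sigma_k^{1-r}\ge c\,\sigma_k^{1-r}\log k.$$

The following condition excludes dead ends.

**Assumption V.2.**

- **(A8)** $\liminf_k\kappa D_k/\log k>2$, where
$$\kappa=\frac{\mu(\mathcal U)\,C_{n-r}\,(2/3)^{n-r}\min_{\mathcal X}\sqrt{\det G^\top G}}{3Ma_+\,\mu(\mathcal X)}.$$

It is automatic for $r\ge2$, and holds for $r=1$ when $B$ is large enough.

**Theorem V.1.** *Suppose (A1)–(A7) hold, the cached query is used, and $T>0$. There are constants $c,C$ such that, almost surely, for all large $k$ and all $x\in\mathcal X_{\rm free}$,*
$$\hat{\mathbb T}_k(x)\ \ge\ \big(\mathbb T^{\,C\omega_k}_{c/D_k}(x)\wedge T\big)-C\sigma_k.\tag{3}$$
*If (A8) also holds, then in the same sense*
$$\hat{\mathbb T}_k(x)\wedge T\ \le\ \mathbb T^{-C\bar\omega_k}_{C/D_k}(x).\tag{4}$$

The next theorem does not need (A3). For the exact query it is the usual consistency estimate behind [2], which we include for comparison.

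**Theorem V.2.** *Suppose (A1), (A2) and (A4)–(A7) hold, and $T>0$. With the exact query, almost surely, for all large $k$ and all $x\in\mathcal X_{\rm free}$,*
$$\big(\mathbb T_0^{C\sigma_k}(x)\wedge T\big)-C\sigma_k\ \le\ \hat{\mathbb T}_k(x)\wedge T\ \le\ \mathbb T^*(x).\tag{5}$$
*There is $K=K(n,M,a_+,\mu(\mathcal X))$ such that (5) also holds with the cached query if $k\sigma_kd_k^n\ge K\log k$ for all large $k$.*

In the corollaries, the constants and the first admissible $k$ may depend on $x$.

**Corollary V.1.** *Suppose (A1)–(A8) hold and the cached query is used. Almost surely, the following hold for all large $k$.*

*(a) At a calm state,*
$$-C\omega_k\le\hat{\mathbb T}_k(x)-\mathbb T^*(x)\le C\big(D_k^{-1/r}+\bar\omega_k\big).$$

*(b) If $\mathcal U$ is the unit ball of $\mathbb R^r$, then at a regular state*
$$cD_k^{-2/(r+1)}-C\omega_k\le\hat{\mathbb T}_k(x)-\mathbb T^*(x)\le C\big(D_k^{-2/(r+1)}+\bar\omega_k\big).$$

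*The lower bounds do not need (A8).*

**Corollary V.2.** *Consider the Dubins car with goal $r_0\mathcal B$, $r_0>0$, under (A1), (A4), (A5), (A7) and the standard tuning. Let $\mathcal Y$ be the set of states with $0<\mathbb T^*<\infty$ whose optimal trajectories all lie in the interior of $\mathcal X_{\rm free}$. Almost surely, at almost every $x\in\mathcal Y$ and for all large $k$, the cached query gives*
$$\frac{c}{\log k}\le\hat{\mathbb T}_k(x)-\mathbb T^*(x)\le\frac{C}{\log k},$$
*whereas the exact query gives $|\hat{\mathbb T}_k(x)-\mathbb T^*(x)|\le C(\log k/k)^{1/9}$.*

## VI. Analysis

Throughout, $k$ is large, and we drop it from $\epsilon,d,\rho,\sigma,D,\omega,\bar\omega$. Put
$$k'=k-W\lceil4T/\tau_0\rceil,\qquad N=\lceil\log k\rceil,\qquad\tau=N\epsilon.$$
Conditions (A4)–(A6) give
$$2d\le\rho,\quad lM\epsilon^2\le\rho,\quad\tau\to0,\quad k\sigma\ge\sqrt k,\quad\epsilon_{k'}-\epsilon=o(d).\tag{6}$$
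They also give $d_j/d_k\to1$ and $\rho_j/\rho_k\to1$ when $j/k\to1$.

An edge $(y,z)$ is *possible* if $z\in F_j(y)$ for some $j\in[k',k]$, and *persistent* if this holds for all such $j$. Both ends of a possible edge lie within $C\epsilon$ of $\mathcal X$.

### A. Preliminaries

We first collect standard facts about caps.

**Lemma VI.1.** *Let $0<v\le v'\le1$.*

*(i) $(v'/v)^{1/r}\le w_{v'}(p)/w_v(p)\le rv'/v$.*

*(ii) The cap of depth $w_v(p)$ contains a ball of radius $c\,w_v(p)$.*

*(iii) $|h_v(p)-h_v(p')|\le C\|p-p'\|$.*

*(iv) Let $v$ be small, $s\ge0$ and $u\in\mathcal U$. If $\langle p,u\rangle\le h_v(p)+s$ for all unit $p$, then $\operatorname{dist}(u,\mathcal U_v)\le Cs$.*

*Proof.* The homothety of ratio $w_v/w_{v'}$ about a maximizer of $\langle p,\cdot\rangle$ maps the larger cap into the smaller. This gives the first inequality in (i), and gives (ii) when $v'=1$.

Let $A$ be the largest area of a section of the smaller cap orthogonal to $p$, with $A=1$ if $r=1$. Then $v\mu(\mathcal U)\le Aw_v$. The larger cap contains two cones over that section, of total height $w_{v'}$. Hence $v'\mu(\mathcal U)\ge Aw_{v'}/r$, which completes (i).

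Part (iii) holds because $\langle p,\cdot\rangle$ and $\langle p',\cdot\rangle$ differ by at most $C\|p-p'\|$ on $\mathcal U$.

By (i), $w_v\le Cv^{1/r}$. So for small $v$, $\mathcal U_v$ contains a fixed ball $u_0+c\mathcal B$. The point $(cu+su_0)/(c+s)$ then lies in $\mathcal U_v$, proving (iv). ∎

The next two lemmas are proved in the Appendix. The second reduces the asynchronous values to paths, for either query.

**Lemma VI.2.** *There is $\zeta<1$ such that, almost surely for all large $k$, every point of $\mathcal X_{\rm free}$ is within $\zeta d$ of $V_{k'}$.*

**Lemma VI.3.** *Let $y$ be active at iteration $k$.*

*(i) If $\mathbb T_k(y)<T$, then some path of $H$ possible edges joins $y$ to $\mathcal G_{k'}$, with $H(\epsilon-d_{k'})\le\mathbb T_k(y)$.*

*(ii) If $y\in V_{k'}$ and a path of $H\le2T/\epsilon$ persistent edges joins $y$ to $\mathcal G_k$, then $\mathbb T_k(y)\le H\epsilon$.*

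### B. Edges that survive in the cache

Call a pair of points $(y,z)$ a *step with control* $u\in\mathcal U$ if
$$\|z-y-\epsilon f(y,u)\|\le2\rho.$$
By (6), every possible edge is a step.

Call a sample $y$ *young* if $b(y)\le k'$ and $M(\epsilon_{b(y)}-\epsilon)\le\rho/3$. This depends only on its index. By (A6), the number of young samples is at least
$$(1-o(1))\,\frac{k\sigma}{3Ma_+}.\tag{7}$$

**Lemma VI.4.** *The cached query has the following properties.*

*(i) Let $y\in V_{k'}$, and let $z$ be young and active at iteration $k$. If $z\in y+\epsilon f(y,\mathcal U)+\frac23\rho\mathcal B$, then $(y,z)$ is persistent.*

*(ii) Under (A3), there is $K_1$ such that every possible edge has an endpoint added after iteration $k(1-K_1\sigma)$. We call such samples **recent**.*

*Proof.* In (i), there is a control $u$ such that, for $b(z)\le j\le k$,
$$\|z-y-\epsilon_jf(y,u)\|\le\tfrac23\rho+M(\epsilon_j-\epsilon)\le\rho\le\rho_j.$$
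So the edge passes every test in (2).

For (ii), let $i=\lfloor k(1-K_1\sigma)\rfloor$, and suppose both ends of a possible edge $(y,z)$ lie in $V_i$. By (2), $z\in R_i(y)\cap R_{k'}(y)$. Applying $\lambda(y)$ to $z-y$ and using (1) gives
$$\epsilon_i-\epsilon_{k'}\le\|\lambda(y)\|(\rho_i+\rho_{k'})\le3\rho\max_{\mathcal X'}\|\lambda\|.$$
On the other hand, (A6) gives
$$\epsilon_i-\epsilon_{k'}\ge\epsilon\, a_-(k'-i)/k\ge a_-K_1\rho/2.$$
These bounds are incompatible when $K_1$ is large. ∎

**Lemma VI.5.** *Assume (A3). Let $y_0\in\mathcal X'$, and let $y_0,\dots,y_i$ be a chain of $i\le N$ steps whose controls have mean $\bar u$. Then*
$$\tfrac34\epsilon\le\lambda(y_0)(y_{j+1}-y_j)\le\tfrac54\epsilon\qquad(0\le j<i),\tag{8}$$
$$y_i-y_0=i\epsilon f(y_0,\bar u)+O(i\rho+i^2\epsilon^2).\tag{9}$$

*Proof.* Since $\|y_j-y_0\|\le Cj\epsilon$, we have
$$y_{j+1}-y_j=\epsilon f(y_0,u_j)+O(\rho+j\epsilon^2).$$
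The error is $o(\epsilon)$, so (1) gives (8). Summation gives (9), because $f$ is affine in $u$. ∎

### C. Mean controls over blocks of edges

In this subsection (A3) holds and the cached query is used. Let $\Pi$ be a $1/k$-net of the unit sphere of $\mathbb R^r$ with $O(k^{r-1})$ elements.

A single edge can use an almost extreme control. The next lemma shows that no path sustains such a control for $N$ edges.

**Lemma VI.6.** *There is $c_1>0$ such that, almost surely for all large $k$, the mean control of every path of $N$ possible edges is within $C\sigma$ of $\mathcal U_{c_1/D}$.*

*Proof.* Put $v=c_1/D$, and fix $p\in\Pi$ with $w:=w_v(p)\ge\sigma$. The *deficit* of a control $u$ is $h_0(p)-\langle p,u\rangle\ge0$. Call a path *bad* if, for some choice of its controls, the deficits sum to less than $Nw$. We bound the probability of a bad path by counting only its recent vertices.

Let $z_0,\dots,z_I$ be the recent vertices of a bad path, in order. They are distinct by (8). By Lemma VI.4(ii), $z_{i-1}$ and $z_i$ are $t_i\in\{1,2\}$ edges apart, and $N/3\le I\le N$.

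Let $s_i$ be the least positive integer such that the mean deficit of those $t_i$ edges is at most $s_iw$. Then $\sum_is_i\le2N$. Let $Q(s)$ be the set of controls with deficit at most $sw$. By (9) and $\epsilon^2\le C\rho$,
$$z_i\in z_{i-1}+t_i\epsilon f(z_{i-1},Q(s_i))+C\rho\mathcal B.\tag{10}$$
This region does not depend on the intermediate vertex, if there is one.

We next bound its volume. Lemma VI.1(i) gives $\mu(Q(s))\le s^rv\mu(\mathcal U)$. By Lemma VI.1(ii), $Q(s)$ contains a ball of radius $c\sigma$. Its $C\sigma$-neighborhood therefore lies in a homothetic copy of $Q(s)$ of bounded ratio.

Split the ball in (10) along the range of $G(z_{i-1})$ and its orthogonal complement. The first component changes the control by at most $C\sigma$. Hence the region (10) has volume at most
$$C\epsilon^r\rho^{n-r}s_i^rv.$$
There are at most $Ck\sigma$ recent samples, and their densities are bounded. Given $z_{i-1}$, the expected number of choices for $z_i$ is thus at most $K_2c_1s_i^r$, where $K_2$ does not depend on $c_1$.

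Fix the lists $(t_i)$ and $(s_i)$. Distinct samples are independent, so we may integrate out $z_I,\dots,z_1$ in turn. If $K_2c_1\le1$, the expected number of sequences satisfying (10) is at most
$$k\prod_{i=1}^IK_2c_1s_i^r\le k\,(K_2c_1)^{N/3}e^{2rN}.$$
There are at most $2^{N+1}4^N$ pairs of lists. For small $c_1$, a bad path therefore has probability at most $k^{-r-2}$. A union bound over $\Pi$ and the Borel–Cantelli lemma exclude bad paths for all large $k$.

It follows that every mean control satisfies $\langle p,\bar u\rangle\le h_v(p)+\sigma$ for all $p\in\Pi$. Indeed, this inequality is trivial when $w_v(p)<\sigma$. Parts (iii) and (iv) of Lemma VI.1 finish the proof. ∎

Conversely, greedy paths reach the boundary of a comparable floating body.

**Lemma VI.7.** *Assume (A8). There is $K_3$ such that the following holds almost surely for all large $k$. For every $y_0\in V_{k'}\cap\mathcal X_{\rm free}^{-2M\tau}$ and every $p\in\Pi$, some path of $N$ persistent edges from $y_0$ has mean control satisfying $\langle p,\bar u\rangle\ge h_{K_3/D}(p)$.*

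*Proof.* For $y\in\mathcal X$, consider the slab
$$S(y)=\{y+\epsilon f(y,u)+\xi:\ u\in\mathcal U,\ \xi\perp\operatorname{range}G(y),\ \|\xi\|\le\tfrac23\rho\}.$$
The representation of its points is unique, and
$$\mu(S(y))=\mu(\mathcal U)\,\epsilon^r\sqrt{\det G^\top G}\;C_{n-r}(2\rho/3)^{n-r}.$$

Each young sample is uniform on a set that contains $\mathcal X_{\rm free}$ and has volume at most $(1+o(1))\mu(\mathcal X)$. Condition on a sample $y\in\mathcal X$ with $S(y)\subseteq\mathcal X_{\rm free}$. By (7) and (A8), its slab contains no young sample with probability at most
$$e^{-(1-o(1))\kappa D}\le k^{-2-c}.$$
So almost surely, for all large $k$, every such slab contains a young sample.

Now fix $p$ and condition on $y_0$. Given $y_i$, explore the part of $S(y_i)$ where $\langle p,u\rangle\ge h_v(p)$, increasing $v$ from $0$ until a young sample appears. Call that sample $y_{i+1}$ and the level $v_{i+1}$. If none appears, stop and set all remaining levels to $0$.

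For $i<N$, the slabs $S(y_i)$ lie in $\mathcal X_{\rm free}$, and (8) shows that they are pairwise disjoint. Lemma VI.4(i) shows that the chosen edges are persistent.

Given the exploration so far, the unvisited young samples are independent. Each is uniform on its sampling region with the explored set removed. At most $N+1=o(k\sigma)$ samples have been visited. Therefore
$$\mathbb P(v_{i+1}>v\mid\text{past})\le e^{-\kappa Dv/2},\qquad\mathbb E\big[e^{\kappa Dv_{i+1}/4}\mid\text{past}\big]\le2.$$
For a large constant $K_4$, Markov's inequality gives
$$\mathbb P\Big(D\sum_{i=1}^Nv_i>K_4N\Big)\le2^Ne^{-\kappa K_4N/4}\le k^{-r-2}.$$
There are $O(k^r)$ choices of $(y_0,p)$. So almost surely, for all large $k$, all these explorations complete $N$ steps and satisfy $D\sum_iv_i\le K_4N$.

By Lemma VI.1(i), step $i$ has deficit $w_{v_i}(p)\le r(1+Dv_i)w_{1/D}(p)$. With $K_3=(r(1+K_4))^r$, the same lemma bounds the mean deficit by
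$$r(1+K_4)\,w_{1/D}(p)\le w_{K_3/D}(p).$$
This is the required inequality. ∎

### D. Proofs of Theorems V.1 and V.2

We work on the almost sure events of the preceding lemmas.

*Proof of Theorem V.1.* For (3), we may suppose that $\hat{\mathbb T}_k(x)<T$. Lemma VI.3(i) gives a path $y_0,\dots,y_H$ of possible edges with
$$\|y_0-x\|\le d,\qquad y_H\in\mathcal G_{k'},\qquad H\epsilon\le\hat{\mathbb T}_k(x)+C\sigma.$$
Cut it into blocks of $N$ edges and discard the last incomplete block. By Lemma VI.6 and (9), there are $u_j\in\mathcal U_{c_1/D}$ with
$$y_{(j+1)N}=y_{jN}+\tau f(y_{jN},u_j)+O(\tau(\sigma+\tau)).$$

Let $\gamma$ start at $x$ and use $u_j$ during $[j\tau,(j+1)\tau)$. The points $\gamma(j\tau)$ obey the same recursion with error $O(\tau^2)$. The discrete Gronwall inequality gives $\|\gamma(j\tau)-y_{jN}\|\le C\omega$. Thus $\gamma$ stays in $\mathcal X_{\rm free}^{C\omega}$ and reaches $\mathcal X_{\rm goal}^{C\omega}$ by time $H\epsilon$. This proves (3).

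For (4), let $\gamma$ be a trajectory from $x$ with controls in $\mathcal U_{K_3/D}$. Suppose it stays in $\mathcal X_{\rm free}^{-K_5\bar\omega}$ and reaches $\mathcal X_{\rm goal}^{-K_5\bar\omega}$ at a time $t_*\le T$. The constant $K_5$ is chosen below.

Take $z_0\in V_{k'}$ within $d$ of $x$. Given $z_j$, put $e_j=\gamma(j\tau)-z_j$. Choose $p\in\Pi$ within $1/k$ of the direction of $G(z_j)^\top e_j$, or arbitrarily if that vector vanishes. Provided $z_j\in\mathcal X_{\rm free}^{-2M\tau}$, Lemma VI.7 supplies a block from $z_j$. Let $z_{j+1}$ be its endpoint and $\bar u_j$ its mean control.

The mean $\tilde u_j$ of the control of $\gamma$ over $[j\tau,(j+1)\tau]$ lies in the convex set $\mathcal U_{K_3/D}$. Hence $\langle p,\tilde u_j-\bar u_j\rangle\le0$, and
$$\langle e_j,G(z_j)(\tilde u_j-\bar u_j)\rangle\le C\|e_j\|/k\le C\sigma\|e_j\|.$$
By (9),
$$e_{j+1}=e_j+\tau G(z_j)(\tilde u_j-\bar u_j)+O\big(\tau(\|e_j\|+\tau+\sigma)\big).$$
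Since also $\|e_{j+1}-e_j\|\le C\tau$, we obtain
$$\|e_{j+1}\|^2\le(1+C\tau)\|e_j\|^2+C\tau(\tau+\sigma^2).$$

So $\|e_j\|\le K_6\bar\omega$ while the construction continues, where $K_6$ does not depend on $K_5$. Take $K_5=K_6+1$. Since $\tau=o(\bar\omega)$, the proviso holds by induction up to $J=\lfloor t_*/\tau\rfloor$, and $z_J\in\mathcal X_{\rm goal}$. Lemma VI.3(ii) gives $\hat{\mathbb T}_k(x)\le J\tau\le t_*$, which proves (4). ∎

*Proof of Theorem V.2.* The lower bound follows from the proof of (3), using blocks of one edge and their own controls. This needs neither (A3) nor Lemma VI.6.

For the upper bound, let $\gamma$ be a feasible trajectory from $x$ of duration $t_*\le T$, and put $H=\lfloor t_*/\epsilon\rfloor$. Suppose that, for $0\le i\le H$, the sample $y_i\in V_{k'}$ is within $s\le d$ of $\gamma(i\epsilon)$. These samples are active, and $y_H\in\mathcal G_k$. Convexity of $f(y_i,\mathcal U)$ gives
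$$\operatorname{dist}\big(y_{i+1},\,y_i+\epsilon f(y_i,\mathcal U)\big)\le2s+l\epsilon s+\tfrac12lM\epsilon^2.\tag{11}$$

For the exact query, Lemma VI.2 allows $s=\zeta d$. By (A5), the right side of (11) is then at most $\rho-cd$. So the edges are persistent by (6).

For the cached query, cover $\mathcal X_{\rm free}$ by $O(k)$ balls of radius $d/20$ centered in it. By (7), each misses the young samples with probability at most $\exp(-ck\sigma d^n)\le k^{-cK}$. For large $K$ we can therefore, almost surely for all large $k$, take every $y_i$ young and $s=d/10$. By (6), the right side of (11) is at most $(\frac35+o(1))\rho$. Lemma VI.4(i) shows that the edges are persistent.

In both cases, Lemma VI.3(ii) gives $\hat{\mathbb T}_k(x)\le t_*$. ∎

## VII. Consequences and Discussion

### A. Convergence rates

*Proof of Corollary V.1.* Apply Theorem V.1 with an integer $T>\mathbb T^*(x)+1$. The lower bound in (a) follows from (3) and calmness.

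Let $\eta$ be the Hausdorff distance between $\mathcal U$ and $\mathcal U_v$. Lemma VI.1 gives $\eta\le Cv^{1/r}$. For the unit ball, $\mathcal U_v=(1-\eta)\mathcal U$ and $\eta\asymp v^{2/(r+1)}$.

Projecting a control onto $\mathcal U_v$ moves its trajectory by at most $C\eta$ on $[0,T]$. So for small $s\ge0$ and small $v$,
$$\mathbb T_v^{-s}(x)\le\mathbb T_0^{-s-C\eta}(x)\le\mathbb T^*(x)+C(s+\eta).$$
Together with (4), this proves both upper bounds.

By (3) and calmness, the lower bound in (b) follows from
$$\mathbb T_v^s(x)\ge\mathbb T_0^s(x)+c\eta\qquad\text{for all small }s\ge0,\ v>0.\tag{12}$$

Suppose (12) fails. Then there are $s_j,\eta_j\to0$ and trajectories $\gamma_j$ that are feasible for the inflation $s_j$, use controls $u_j\in(1-\eta_j)\mathcal U$, and have durations at most $\mathbb T_0^{s_j}(x)+o(\eta_j)$. Along a subsequence, the controls converge weakly* and $\gamma_j$ converges uniformly to an optimal trajectory.

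Let $[t_1,t_2]$ be a controllable interior arc of the limit. Shortening it slightly, we may assume $t_2<\mathbb T^*(x)$. Choose bounded control variations $\delta u^1,\dots,\delta u^n$ whose linearized effects at $t_2$ form a basis. Let $\Phi_j(a)$ be the state at $t_2$ reached from $\gamma_j(t_1)$ under the control $u_j+\sum_ia_i\delta u^i$.

The derivatives of the $\Phi_j$ are equicontinuous near $0$. The transition matrices of the linearizations converge uniformly, so $D\Phi_j(0)$ tends to an invertible matrix. By the inverse function theorem, variations of supremum norm at most $\eta_j$ reach every point within $c\eta_j$ of $\gamma_j(t_2)$. One such point is $\gamma_j(t_2+c\eta_j/M)$.

The varied control lies in $\mathcal U$, and the varied arc stays in $\mathcal X_{\rm free}$. Splicing it into $\gamma_j$ saves time $c\eta_j/M$. This contradicts the definition of $\mathbb T_0^{s_j}(x)$. ∎

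With the standard tuning,
$$\sigma_k\asymp(\log k/k)^{1/(3n)},\quad D_k\asymp\sigma_k^{1-r}\log k,\quad\omega_k\asymp\sigma_k,\quad\bar\omega_k\asymp\sigma_k\sqrt{\log k}.$$
The exact query has error $O(\sigma_k)$ at calm states. Under (A1)–(A8), the cached query has the following errors at regular states.

| Control set | Error with the cache |
|---|---|
| Interval, $r=1$ | $\Theta(1/\log k)$ |
| Disc, $r=2$ | $\Theta((\sigma_k/\log k)^{2/3})$ |
| Ball, $r\ge3$ | $O(\sigma_k\sqrt{\log k})$ |
| Any convex body | $O(\sigma_k^{1-1/r}(\log k)^{-1/r})$ |

The last bound needs only calmness, and boxes attain it for every $r$. Take $\dot x_0=1$ and $\dot x_i=u_i\in[-1,1]$ in a large cube, with goal $x_1+\dots+x_r\ge1$. The origin is calm. Every control in $\mathcal U_v$ satisfies $\sum_iu_i\le r-cv^{1/r}$, so (3) gives an error of at least $cD_k^{-1/r}-C\omega_k$ there.

### B. Dubins car

*Proof of Corollary V.2.* Here $n=3$, $r=1$ and $D_k=k\rho_k^3\asymp\log k$. We may take $M=\sqrt2$ and $a_+=2/9$. Since $B^3>3\mu(\mathcal X)/(4\pi)$,
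$$\frac{\kappa D_k}{\log k}\ge\frac{8\pi}{27\sqrt2\,a_+\,\mu(\mathcal X)}\cdot8B^3>4\sqrt2.$$
Thus (A8) holds for every admissible $B$. By Corollary V.1(b) and Theorem V.2, it suffices to show that almost every state of $\mathcal Y$ is regular.

Write $e(\theta)=(\cos\theta,\sin\theta)$. An adjoint solution $(\psi_q,\psi_\theta)$ has $\psi_q$ constant and $\dot\psi_\theta=-\langle\psi_q,e'(\theta)\rangle$.

*Controllability.* If $\psi_\theta\equiv0$ and the heading is not constant, then $\psi_q=0$. So the linearization is controllable along any trajectory that is not straight.

A straight trajectory with heading $\theta\ne0$ cannot be optimal. Turning toward heading $0$ during its last $s$ time units reduces $|\theta|$ by $s$ and moves the final position by $O(s^2)$. For small $s$ the new endpoint is interior to the goal. Thus only the null set $\{\theta=0\}$ is excluded.

*Transversal arrival.* Let an optimal trajectory end at $(q_*,\theta_*)$. The maximum principle, applied as in [14], gives an adjoint solution with terminal value $(q_*,\theta_*)$. The control minimizes $\psi_\theta u$, and
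$$\mathcal H=\langle q_*,e(\theta)\rangle-|\psi_\theta|$$
is a nonpositive constant.

Suppose $\mathcal H=0$. Then $q_*\ne0$, since otherwise $\theta_*=0$ too. Write $q_*=\|q_*\|e(\phi)$ with $\alpha=\theta_*-\phi\in[-\pi/2,\pi/2]$. Then
$$\|q_*\|=\frac{r_0}{\sqrt{1+\cos^2\alpha}},\qquad\theta_*=\pm\|q_*\|\cos\alpha.$$
Moreover $\psi_\theta^2+\dot\psi_\theta^2=\|q_*\|^2$, so the zeros of $\psi_\theta$ are simple. Hence $\theta-\phi$ moves at unit speed in $[-\pi/2,\pi/2]$ and reverses exactly at its ends.

After fixing two signs, the initial state is therefore a locally Lipschitz function of $\alpha$ and the duration. Such states form a null set in $\mathbb R^3$.

*Calmness.* At every remaining state of $\mathcal Y$, all optimal trajectories have $\mathcal H<0$. They form a compact family. So near each of their endpoints, a constant control decreases the distance to the origin at a rate bounded below.

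Prolonging an optimal trajectory now gives $\mathbb T_0^{-s}\le\mathbb T^*+Cs$ for small $s>0$. As $s\downarrow0$, the minimizers for $\mathbb T_0^s$ accumulate only at optimal trajectories. For small $s$ they therefore lie in $\mathcal X_{\rm free}$ and can be prolonged to the goal in time $Cs$. This gives $\mathbb T^*\le\mathbb T_0^s+Cs$. The opposite inequalities follow from monotonicity. ∎

The result is asymptotic. With $7500$ samples in a cube of side $20$, $B$ near its lower bound and $\rho_k=2d_k$, the standard tuning gives $\sigma_k\approx3/4$. An experiment of the size reported in [1] is therefore far from this regime.

### C. Choice of resolutions

**Remark VII.1 (removing the loss).** Take $\epsilon_k=\sqrt{d_k}$ and $d_k=K'(\log k/k)^{2/(2n+1)}$ with $K'$ large. By Theorem V.2, the unchanged cache then has error $O((\log k/k)^{1/(2n+1)})$ at calm states of any system satisfying (A1) and (A2).

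The condition in that theorem is sharp up to logarithms. Suppose (A1)–(A7) hold with $r=1$ and $\epsilon_k^2=O(d_k)$, and that $k\sigma_kd_k^n=o(1/\log k)$. Then $\omega_k=o(1/D_k)$. By Corollary V.1(b), the cache overestimates at every regular state by at least $c/D_k\gg\sigma_k$, so (5) fails.

One can instead cache the swept regions $y+[0,\epsilon_k]f(y,\mathcal U)+\rho_k\mathcal B$, which are always nested. Filtering these longer lists on use recovers the exact query.

**Remark VII.2 (irregular resolutions).** Without (A6), convergence can fail altogether. Assume (A3), round the standard $d_k$ up to a power of two, and keep $\epsilon_k=(5d_k)^{2/3}$.

At an iteration $i$ where $d_i$ halves, $\epsilon_{i-1}-\epsilon_i\gg\rho_i$. By (1), every edge between older samples is deleted. When $k'=i$, every possible edge thus meets one of boundedly many samples, so shortest paths have bounded length. Lemma VI.3(i), whose proof does not use (A6), gives $\hat{\mathbb T}_k\ge T$ outside $\mathcal X_{\rm goal}^{C\epsilon_k}$. This happens for infinitely many $k$.

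## VIII. Conclusions and Future Work

For transversal drift and regular resolutions, every cached edge of iPolicy has an endpoint among a vanishing fraction of the samples. Under the stated sampling condition, the effect on the values is that of replacing the control set by a floating body. With the standard tuning this makes the convergence logarithmic for the Dubins car, while a coarser resolution restores a polynomial rate.

We determined the level of the floating body only up to a constant factor. It remains open whether $(\hat{\mathbb T}_k-\mathbb T^*)\log k$ converges for the Dubins car, and whether (A8) can be removed for one input. Systems whose drift is transversal only on part of the state space, such as the double integrator, need a local version of the analysis.

## References

[1] G. Zhao, D. K. Jha, Y. Wang and M. Zhu, "iPolicy: Incremental policy algorithms for feedback motion planning," arXiv:2401.02883, 2024.

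[2] P. Cardaliaguet, M. Quincampoix and P. Saint-Pierre, "Set-valued numerical analysis for optimal control and differential games," in *Stochastic and Differential Games*, Birkhäuser, 1999.

[3] G. Zhao and M. Zhu, "Pareto optimal multi-robot motion planning," arXiv:1802.09099.

[4] E. Mueller, M. Zhu, S. Karaman and E. Frazzoli, "Anytime computation algorithms for approach-evasion differential games," arXiv:1308.1174.

[5] V. A. Huynh, S. Karaman and E. Frazzoli, "An incremental sampling-based algorithm for stochastic optimal control," arXiv:1202.5544.

[6] M. Akian and S. Liu, "Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem," arXiv:2407.06969.

[7] M. Otte and E. Frazzoli, "RRT$^{\mathrm X}$: Asymptotically optimal single-query sampling-based motion planning with quick replanning," *Int. J. Robotics Research*, vol. 35, 2016.

[8] K. Solovey, L. Janson, E. Schmerling, E. Frazzoli and M. Pavone, "Revisiting the asymptotic optimality of RRT*," arXiv:1909.09688.

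[9] A. Brandenberger, S. Donderwinkel, C. Kerriou, G. Lugosi and R. Mitchell, "Temporal connectivity of random geometric graphs," arXiv:2502.15274.

[10] J. Díaz, D. Mitsche, G. Perarnau and X. Pérez-Giménez, "On the relation between graph distance and Euclidean distance in random geometric graphs," *Adv. Appl. Probab.*, vol. 48, 2016.

[11] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[12] C. Schütt and E. Werner, "The convex floating body," *Math. Scand.*, vol. 66, 1990.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[14] J.-D. Boissonnat, A. Cérézo and J. Leblond, "Shortest paths of bounded curvature in the plane," *J. Intelligent and Robotic Systems*, vol. 11, 1994.

## Appendix

*Proof of Lemma VI.2.* Choose $B_1$ with $(\mu(\mathcal X)/C_n)^{1/n}<B_1<B$, and put $s_k=B_1(\log k/k)^{1/n}$. A ball of radius $s_k$ centered in $\mathcal X_{\rm free}$ lies in each of the first $k$ sampling regions. The volumes of these regions tend to $\mu(\mathcal X_{\rm free})\le\mu(\mathcal X)$. So the ball misses $V_k$ with probability at most $k^{-1-c}$.

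For fixed $\delta>0$, the set $\mathcal X_{\rm free}$ has a $\delta s_k$-net of $O(k)$ points. Thus $V_k$ covers it with radius $(1+\delta)s_k$, except with probability $O(k^{-c})$.

These probabilities are summable along $k=\lceil(1+\delta)^i\rceil$. Since the sets $V_k$ increase, almost surely $V_{k'}$ covers $\mathcal X_{\rm free}$ with radius $(1+\delta)^3s_k$ for all large $k$. Choose $\delta$ so that $\zeta=(1+\delta)^3B_1/B<1$. ∎

*Proof of Lemma VI.3.* The interval $(k',k]$ contains at least $4T/\tau_0$ disjoint deep runs. Every sample that is active at the end of a run was updated during it. Since the sets $\mathcal G_j$ decrease, every sample in $\mathcal G_j$ has value $0$ at iteration $j$.

(i) Let $L(z)$ be $\epsilon-d_{k'}$ times the least number of possible edges leading from $z$ to $\mathcal G_{k'}$. Consider the statement that every active sample $z$ has value at least $L(z)\wedge\beta$.

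It holds with $\beta=0$ at iteration $k'$, and adding a sample preserves it. One application of $\mathcal T_j$, for $j\in(k',k]$, improves $\beta$ by $\epsilon_j-d_j$. Hence every iteration preserves the statement, and every deep run improves $\beta$ by $\tau_0$. At iteration $k$ it holds with $\beta\ge T$, which proves (i).

(ii) Number the path backwards as $y_H=y,\dots,y_0\in\mathcal G_k$. Consider the statement that $y_i$ has value at most $i\epsilon$ for all $i\le\beta\wedge H$.

It holds with $\beta=0$ at iteration $k'$. By (6), each running cost $\epsilon_j-d_j$ is at most $\epsilon$. Since the edges are persistent, one application of $\mathcal T_j$ improves $\beta$ by $1$. Hence every iteration preserves the statement, and every deep run improves $\beta$ by at least $\tau_0/(2\epsilon)$. At iteration $k$ it holds with $\beta\ge2T/\epsilon\ge H$. ∎
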